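# Sparse anchoring and the critical Picard depth in general Picard–Mann iterations for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rarely the anchor can be used in the anchored general Picard–Mann method without losing Halpern's acceleration. Consider $n$ iterations of Picard depth $k$, started at the anchor, with controls in $[0,1]$ and at most $m\le n$ nonzero anchor weights. They use $N=n(k+1)$ evaluations of a nonexpansive mapping with a fixed point. When $100(k+1)^2\log(m+2)\le n$, we prove that the best worst-case final residual has order
$$\frac1N+\frac{\sqrt{\log(m+2)}}{(m+1)\sqrt n},$$
both over Hilbert spaces and over all normed spaces. Thus, for fixed depth, order $\sqrt{N\log N}$ anchor steps are necessary and sufficient for the rate $O(1/N)$. For fixed depth, the optimal Hilbert-space constant $2$ is attained asymptotically if and only if $m/\sqrt{N\log N}\to\infty$. With unrestricted anchoring, the largest depth compatible with the rate $O(1/N)$ has order $(N/\log N)^{1/3}$. We also determine the number of anchor steps that infinite schedules need for a given rate, and construct such schedules that converge strongly in Hilbert spaces.

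*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* nonexpansive mapping; general Picard–Mann iteration; Halpern iteration; asymptotic regularity; lower bound.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a convex set, and suppose that $T$ has a fixed point. After $N$ evaluations of $T$, the Krasnosel'skiĭ–Mann (KM) method has residual $\|x-Tx\|=O(N^{-1/2})$, as shown by Baillon and Bruck [1] and Cominetti et al. [6]. This order cannot be improved [3, 7]. The method of Halpern [8], which returns towards a fixed anchor at every step, is faster. Sabach and Shtern [12] obtained the order $1/N$. In Hilbert spaces, Lieder [9] obtained the factor $2/(N+1)$, which Park and Ryu [11] proved optimal among deterministic methods.

Shukla [13] combined the anchored method of Yao et al. [16] with the general Picard–Mann (GPM) method of Shukla et al. [14]. The resulting iteration is
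$$y_i=\alpha_iu+(1-\alpha_i)x_i,\qquad z_i=(1-\beta_i)y_i+\beta_iTy_i,\qquad x_{i+1}=T^kz_i. \tag{1.1}$$
Its strong convergence is proved in [13]. That paper stresses the difference between counting iterations and counting evaluations, but asserts no rate.

Method (1.1) uses the anchor only once per $k+1$ evaluations, and still less often if some $\alpha_i$ vanish. This suggests the question studied here: *how rarely can the anchor be used before the acceleration is lost?* We know of no earlier treatment, even for $k=0$. In that case the estimates above, applied to $m\le N/2$ Halpern steps followed by KM steps, give only $O(\min\{1/m,N^{-1/2}\})$. This bound reaches order $1/N$ only when $m$ is proportional to $N$.

The answer has three parts. First, Theorem 6.1 determines the order of the optimal final residual when $100(k+1)^2\log(m+2)\le n$. For fixed $k$, acceleration requires order $\sqrt{N\log N}$ anchor steps, logarithm included, and Theorem 6.3 characterizes when the constant $2$ is retained. Second, Theorem 6.4 locates a critical depth of order $\sqrt{n/\log n}$. Below a small multiple of it the residual can be made $O(1/N)$, whereas above a large multiple every schedule loses a factor of order at least $n^{1/4}$. Third, Theorem 7.1 treats infinite schedules of fixed depth. There the saving in anchor steps persists for guarantees at most iterates, but not for guarantees at every iterate.

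Sections 2 and 3 contain notation and known estimates. Section 4 introduces the sparse schedule and its main inequality, and Section 5 develops the lower bounds. The principal theorems are in Sections 6 and 7. An example and concluding remarks follow.

## 2. Preliminaries

Let $C$ be a convex subset of a real normed space, let $T:C\to C$ be nonexpansive, and let $p\in\mathrm{Fix}(T)$ and $u\in C$. Write
$$D=\|u-p\|,\qquad B=\{x\in C:\|x-p\|\le D\},\qquad r(x)=\|x-Tx\|.$$
In (1.1) we always take $x_0=u$, $k\in\mathbb N_0$ and $\alpha_i,\beta_i\in[0,1]$. The set $B$ is convex and $T$-invariant, so it contains all iterates. Its diameter is at most $2D$. Put $K=k+1$ and $N=nK$.

A *schedule* is a choice of the controls $(\alpha_i,\beta_i)$, and an *anchor step* is an index $i$ with $\alpha_i>0$. For a given schedule, let $\varepsilon_n$ be the supremum of $r(x_n)$ over all spaces and data as above with $D\le1$. Let $\varepsilon_n^H$ be the same supremum over Hilbert spaces. For $n\ge1$ and $0\le m\le n$, define
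$$R(n,k,m)=\inf\varepsilon_n,\qquad R_H(n,k,m)=\inf\varepsilon_n^H,$$
where the infima are over schedules with at most $m$ anchor steps among $0,\dots,n-1$. Clearly $R_H\le R$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants. The imaginary unit is $\mathrm i$.

### 2.1. Preliminary lemmas

**Lemma 2.1.** *If $T$ is linear, then $x_n=P(T)u$, where*
$$P(z)=\sum_{j=1}^nw_jP_j(z),\qquad P_j(z)=\prod_{i=n-j}^{n-1}z^k(1-\beta_i+\beta_iz). \tag{2.1}$$
*The weights $w_j$ are nonnegative and sum to one. If there are at most $m$ anchor steps, at most $m+1$ weights are nonzero.*

*Proof.* Expanding (1.1) gives $w_j=\alpha_{n-j}\prod_{n-j<i<n}(1-\alpha_i)$ for $j<n$, and $w_n=\prod_{0<i<n}(1-\alpha_i)$. □

The next lemma is a variant of the lower-bound construction in [11].

**Lemma 2.2.** *For every $L\ge1$ there are a linear isometry $T$ of Euclidean $\mathbb R^L$ and a vector $u\ne0$ such that*
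$$r(P(T)u)\ge\frac2L\Big(1-2\sum_{l\ge L}\pi_l\Big)\|u\|$$
*for every polynomial $P=\sum_l\pi_lz^l$ with $\pi_l\ge0$ and $P(1)=1$.*

*Proof.* Let $Te_l=e_{l+1}$ for $0\le l<L-1$, let $Te_{L-1}=-e_0$, and put $u=\frac12\sum_le_l$. Then $u-Tu=e_0$ and $\|u\|=\sqrt L/2$. The coordinates of $(I-T)P(T)u=P(T)e_0$ have sum at least $1-2\sum_{l\ge L}\pi_l$. Apply the Cauchy–Schwarz inequality. □

## 3. Background iterative methods

### 3.1. The general Picard–Mann method

For a constant Mann parameter $\beta$, the GPM method iterates the nonexpansive mapping
$$G=T^k\circ\big((1-\beta)I+\beta T\big).$$
If $x'=(1-\lambda)x+\lambda Tx$ with $\lambda\in[0,1]$, then $\|x'-x\|=\lambda r(x)$ and
$$r(x')\le\|x'-Tx\|+\|x-x'\|=r(x).$$
Picard steps are the case $\lambda=1$. Consequently,
$$r(Gx)\le r(x),\qquad \|x-G^\ell x\|\le\ell(k+\beta)\,r(x). \tag{3.1}$$

### 3.2. Halpern's method

**Lemma 3.1.** *Let $S:C\to C$ be nonexpansive with $Sp=p$. Put $v_0=u$ and $v_l=a_lu+(1-a_l)Sv_{l-1}$ for $l\ge1$. Then*
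$$\|v_l-Sv_l\|\le\frac{c_*D}{l+1}\qquad(l\ge0)$$
*in each of the following cases:*

*(i) $a_l=2/(l+2)$ and $c_*=8$, in any normed space (cf. [12]);*

*(ii) $a_l=1/(l+1)$ and $c_*=2$, in a Hilbert space [9].*

*Proof.* Part (ii) is Lieder's theorem, which applies on $C$ by Kirszbraun's extension theorem. For (i), put $\delta_l=\|v_{l+1}-v_l\|$. Then $\delta_0\le2D/3$ and
$$\delta_l\le(1-a_{l+1})\delta_{l-1}+2D(a_l-a_{l+1}).$$
Equivalently, $(l+2)(l+3)\delta_l\le(l+1)(l+2)\delta_{l-1}+4D$. Hence $\delta_l\le4D/(l+3)$, and
$$\|v_l-Sv_l\|\le\delta_l+2Da_{l+1}\le \frac{8D}{l+3}.\qquad\square$$

## 4. The sparsely anchored iteration

**Algorithm 4.1.** Choose $\beta\in[1/2,1)$, integers $\ell\ge1$ and $\mu\ge0$, and one of the sequences $(a_l)$ in Lemma 3.1. In (1.1), take $\beta_i=\beta$ and
$$\alpha_{l\ell}=a_l\quad(1\le l\le\mu),\qquad \alpha_i=0\quad\text{otherwise}.$$

The first phase is Halpern's iteration for $G^\ell$, and it produces an approximately periodic point of $G$. The following estimate shows that the anchor-free second phase turns this point into an approximate fixed point of $T$. It also divides the error by $\ell(k+\beta)$.

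**Theorem 4.2** (From periodic points to fixed points). *Let $\beta\in[1/2,1)$, let $\ell,j\ge1$ be integers, and put*
$$\gamma=1-\beta,\qquad h=\ell(k+\beta),\qquad q=\lceil4h^2/\gamma\rceil.$$
*Then, for every $x\in B$ and every integer $t\ge2jq$,*
$$h\,r(G^tx)\le\|x-G^\ell x\|+4^{1-j}\min\{2D,\,h\,r(x)\}. \tag{4.1}$$

*Proof.* Let $\lambda_s=\beta$ if $K$ divides $s$, and $\lambda_s=1$ otherwise. Define
$$\xi_0=x,\qquad \xi_{s+1}=(1-\lambda_s)\xi_s+\lambda_sT\xi_s,\qquad b_s=\sum_{i<s}\lambda_i,$$
so that $\xi_{iK}=G^ix$. Write
$$d(s,v)=\|\xi_s-\xi_v\|,\quad L=\ell K,\quad \delta=\|x-G^\ell x\|,\quad \Delta=\min\{2D,h\,r(x)\}.$$
Periodicity of $(\lambda_s)$, nonexpansiveness and Section 3.1 give
$$b_{s+L}-b_s=h,\qquad d(s,s+L)\le\delta,\qquad d(s,v)\le\Delta\quad(|s-v|\le L). \tag{4.2}$$

*Step 1: a backward random walk.* For $s\ge2$, let $s^*$ equal $s-1$ with probability $\lambda_{s-1}$, and $s-2$ otherwise. We claim that, for independent choices,
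$$d(s,v)\le\mathbb E\,d(s^*,v^*)\qquad(s,v\ge2). \tag{4.3}$$
If $k\ge1$, then $\lambda_{s-1}<1$ implies $\xi_{s-1}=T\xi_{s-2}$. Thus $\xi_s=\mathbb E\,T\xi_{s^*}$, which gives (4.3). If $k=0$, the claim follows by taking norms in
$$\begin{aligned}\xi_s-\xi_v={}&\gamma^2(\xi_{s-2}-\xi_{v-2})+\beta^2(T\xi_{s-1}-T\xi_{v-1})\\&+\beta\gamma(T\xi_{s-1}-T\xi_{v-2})+\beta\gamma(T\xi_{s-2}-T\xi_{v-1}).\end{aligned}$$

Run two independent walks $(U_i)$ and $(W_i)$ with this transition rule for $J=jqK$ steps, starting from $U_0=tK$ and $W_0=tK+1$. All moves are defined because $tK\ge2J$. By (4.3), $d(U_i,W_i)$ is a submartingale for the natural filtration $(\mathcal F_i)$.

*Step 2: the gap between the walks.* The mean of $b_s-b_{s^*}$ does not depend on $s$. It is $1$ if $k\ge1$, and $\beta(1+\gamma)$ if $k=0$. Hence
$$M_i=b_{W_i}-b_{U_i}$$
is a martingale with $M_0=\beta$. Let $\omega_i$ be the conditional variance of $M_{i+1}-M_i$.

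If $k=0$, then $\omega_i=2\beta^3\gamma\ge\gamma/4$. If $k\ge1$, a walk descends one unit at a time until it reaches a site congruent to $1$ modulo $K$. There it contributes variance $\beta\gamma$. In both cases, any $K$ consecutive values $\omega_i$ have sum at least $\gamma/4$.

The integer $W_i-U_i$ changes by at most one in each step. Let $\sigma$ be the first time it equals $0$ or $L$, with $\sigma=\infty$ if this does not happen by time $J$. Up to and including time $\sigma$, we have $0\le M_i\le h$. Optional stopping gives
$$\mathbb P(\sigma\le J,\ W_\sigma-U_\sigma=L)\le\beta/h. \tag{4.4}$$

*Step 3: the survival probability.* The process $M_i(h-M_i)+\sum_{l<i}\omega_l$ is a martingale. Stop it at $\min\{\sigma,i+qK\}$, where $i+qK\le J$. Since $q\gamma/4\ge h^2$, we obtain
$$h^2\,\mathbb P(\sigma>i+qK\mid\mathcal F_i)\le M_i(h-M_i)\quad\text{on }\{\sigma>i\}.$$
The right side is at most $\beta h$ for $i=0$, and is always at most $h^2/4$. Taking $i=0,qK,\dots,(j-1)qK$ yields
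$$\mathbb P(\sigma>J)\le4^{1-j}\beta/h. \tag{4.5}$$

Finally, stop the submartingale $d(U_i,W_i)$ at $\min\{\sigma,J\}$. By (4.2), (4.4) and (4.5),
$$\beta\,r(G^tx)=d(U_0,W_0)\le\frac\beta h\big(\delta+4^{1-j}\Delta\big).\qquad\square$$

**Corollary 4.3.** *With $h,q,j$ as above, Algorithm 4.1 satisfies*
$$r(x_n)\le\frac Dh\Big(\frac{c_*}{\mu+1}+2\cdot4^{1-j}\Big)\qquad(n\ge\mu\ell+2jq). \tag{4.6}$$

*Proof.* The points $v_l=y_{l\ell}$, $0\le l\le\mu$, are those of Lemma 3.1 for $S=G^\ell$. Moreover, $x_n=G^{n-\mu\ell}v_\mu$. Apply (4.1) to $v_\mu$. □

## 5. Lower bounds for arbitrary schedules

Fix a schedule with at most $m$ anchor steps. Let $P$ be its polynomial (2.1), and put
$$V=\sum_{i<n}\beta_i(1-\beta_i)\le n/4.$$
The coefficients of $P$ form a mixture of at most $m+1$ distributions, each of variance at most $V$. We show that such a mixture must retain Fourier mass. Since its components have different variances, the proof removes their smoothing by a multiplier that depends on position.

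**Lemma 5.1.** *There are absolute constants $c_0,c_1\in(0,1/4]$ and $A\ge1$ with the following property. If $\Omega>0$, $\Lambda\ge e^{32V\Omega^2}$ and $\Lambda\Omega\le c_0$, then*
$$\int_0^\Omega|P(e^{\mathrm i\theta})|^2\Big(1+\frac{\Lambda^2\theta^2}{\Omega^2}\Big)d\theta\ge\frac{c_1\Omega}{m+1}. \tag{5.1}$$
*If also $k\Omega\ge A$, then*
$$\frac{\Lambda^2}{\Omega^2}\int_0^\Omega\theta^2|P(e^{\mathrm i\theta})|^2d\theta\ge\frac{c_1\Omega}{m+1}. \tag{5.2}$$

*Proof. Step 1: the multiplier.* For complex $|\theta|\le1/2$ we have $|e^{\mathrm i\theta}-1|<2/3$. Thus
$$\psi_\beta(\theta)=\mathrm i\beta\theta-\log(1-\beta+\beta e^{\mathrm i\theta})$$
is analytic on this disc, with
$$\psi_\beta(0)=\psi_\beta'(0)=0,\qquad \psi_\beta''(\theta)=\frac{\beta(1-\beta)e^{\mathrm i\theta}}{(1-\beta+\beta e^{\mathrm i\theta})^2}.$$
It follows that $|\psi_\beta(\theta)|\le8\beta(1-\beta)|\theta|^2$.

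Since $\Omega\le1/4$, we may define, for $0\le j\le n$ and $|\zeta|\le2$,
$$t_j=\Omega\sum_{i=n-j}^{n-1}(k+\beta_i),\qquad \Phi(t_j,\zeta)=\sum_{i=n-j}^{n-1}\psi_{\beta_i}(\Omega\zeta).$$
The definition is consistent when nodes coincide, because $\psi_0=0$. Extend $\Phi$ to all real $t$ by linear interpolation, keeping it constant on each side of $[0,t_n]$. Then $\Phi(0,\zeta)=\Phi(t,0)=0$ and
$$|\Phi(t,\zeta)-\Phi(t',\zeta)|\le32\min\{\Omega|t-t'|,\,V\Omega^2\}. \tag{5.3}$$
For $|s|\le1$, put
$$f(s)=P(e^{\mathrm i\Omega s})=\sum_jw_je^{\mathrm it_js-\Phi(t_j,s)},\qquad \varphi(s)=\sum_jw_je^{\mathrm it_js}.$$

Write $\widehat\rho(t)=\int e^{-\mathrm its}\rho(s)\,ds$. Fix a smooth even probability density $\chi_0$ supported in $[-1/2,1/2]$. Set $\chi=\chi_0*\chi_0$ and $\kappa=\widehat\chi$. Then $\chi$ is supported in $[-1,1]$, $\kappa\ge0$ everywhere, and $\kappa\ge1/2$ on $[-1,1]$. Define
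$$g(t)=\widehat{\chi\varphi}(t)=\sum_jw_j\kappa(t-t_j),\qquad F(t)=\int e^{-\mathrm its+\Phi(t,s)}\chi(s)f(s)\,ds.$$
Positivity and Plancherel's theorem give
$$2\pi\|\chi\varphi\|_2^2=\|g\|_2^2\ge\|\kappa\|_2^2\sum_jw_j^2\gtrsim\frac1{m+1}. \tag{5.4}$$

*Step 2: comparison of $F$ with $g$.* We have $F-g=\sum_jw_jE_j$, where
$$E_j(t)=\int e^{-\mathrm i(t-t_j)s}\chi(s)\big[e^{\Phi(t,s)-\Phi(t_j,s)}-1\big]ds.$$
By (5.3), the bracket is bounded by $32\Lambda\Omega|t-t_j|$ on the complex disc $|s|\le2$. By Cauchy's estimates, its first three derivatives satisfy the same bound on $[-1,1]$, up to absolute constants. Integrate by parts three times when $|t-t_j|\ge1$, and estimate directly otherwise. This gives
$$|E_j(t)|\lesssim\frac{\Lambda\Omega}{(1+|t-t_j|)^2}\lesssim\Lambda\Omega\sum_{l\in\mathbb Z}\frac{\kappa(t-t_j-l)}{(1+|l|)^2}.$$
Hence $|F(t)-g(t)|\lesssim\Lambda\Omega\sum_l(1+|l|)^{-2}g(t-l)$, and
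$$\|F-g\|_2\lesssim\Lambda\Omega\|g\|_2. \tag{5.5}$$

*Step 3: comparison of $F$ with $\widehat{\chi f}$.* By (5.3) and Cauchy's estimates,
$$e^{\Phi(t,\zeta)}=1+\sum_{l\ge1}\Gamma_l(t)\zeta^l,\qquad |\Gamma_l(t)|\le\Lambda2^{-l}.$$
Therefore $F-\widehat{\chi f}=\sum_{l\ge1}\Gamma_l\,\widehat{s^l\chi f}$, whose $L^2$ norm is $\lesssim\Lambda\|s\chi f\|_2$. Together with (5.5), this proves
$$\|\chi(\varphi-f)\|_2\lesssim\Lambda\|s\chi f\|_2+\Lambda\Omega\|\chi\varphi\|_2. \tag{5.6}$$
If $c_0$ is small enough, the last term can be absorbed, so that
$$\|\chi\varphi\|_2\lesssim\|\chi f\|_2+\Lambda\|s\chi f\|_2.$$
Since $\chi$ is bounded and $|f|$ is even, (5.4) and the substitution $\theta=\Omega s$ give (5.1).

*Step 4: separated nodes.* If $k\Omega\ge A$, then $|t_j-t_l|\ge A|j-l|$. For $\rho=\chi$ and for $\rho=s\chi$ we have $|\widehat{\rho^2}(t)|\lesssim t^{-2}$. Using $2w_jw_l\le w_j^2+w_l^2$, we obtain
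$$\|\rho\varphi\|_2^2=\sum_{j,l}w_jw_l\,\widehat{\rho^2}(t_l-t_j)=\big(\|\rho\|_2^2+O(A^{-2})\big)\sum_jw_j^2.$$
For a sufficiently large absolute $A$, it follows that
$$\|\chi\varphi\|_2\lesssim\|s\chi\varphi\|_2\le\|s\chi f\|_2+\|\chi(\varphi-f)\|_2.$$
Insert (5.6) and decrease $c_0$ if necessary. Then $\|\chi\varphi\|_2\lesssim\Lambda\|s\chi f\|_2$, and (5.4) gives (5.2), after decreasing $c_1$ if necessary. □

For a finite nonzero measure $\nu$ on $(0,\Omega)$, regard complex $L^2(\nu)$ as a real Hilbert space. Let $T$ be multiplication by $e^{\mathrm i\theta}$, let $p=0$, and let $u$ be the positive constant function of norm one. Since $|1-e^{\mathrm i\theta}|\ge\theta/2$ on $(0,1/4]$,
$$r(x_n)^2\ge\frac1{4\nu((0,\Omega))}\int\theta^2|P(e^{\mathrm i\theta})|^2d\nu. \tag{5.7}$$

**Proposition 5.2.** *Suppose $\Omega>0$, $\Lambda\ge1$, $\Lambda\Omega\le c_0$ and $\Lambda^2\le2(m+1)$. There are a linear isometry $T$ of a Hilbert space and a unit vector $u$, depending only on $\Omega,\Lambda,m$, such that*
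$$r(x_n)\gtrsim\frac{\Omega}{m+1}$$
*for every $k$ and every schedule with at most $m$ anchor steps and $e^{32V\Omega^2}\le\Lambda$.*

*Proof.* Put $\theta_0=c_1\Omega/(2(m+1))$ and
$$d\nu=\big(\theta^{-2}\mathbf 1_{\{\theta>\theta_0\}}+\Lambda^2\Omega^{-2}\big)d\theta.$$
The mass of $\nu$ is at most $1/\theta_0+\Lambda^2/\Omega\le2/\theta_0$. Since $|P|\le1$ on the unit circle, (5.1) gives
$$\int\theta^2|P(e^{\mathrm i\theta})|^2d\nu\ge2\theta_0-\int_0^{\theta_0}|P(e^{\mathrm i\theta})|^2d\theta\ge\theta_0.$$
By (5.7), $r(x_n)^2\ge\theta_0^2/8$. □

## 6. The optimal residual

**Theorem 6.1** (Exact order). *For all $n\ge1$, $k\ge0$ and $0\le m\le n$,*
$$R_H(n,k,m)\ge\frac2{N+1},\qquad R_H(n,k,m)\gtrsim\frac{\sqrt{\log(m+2)}}{(m+1)\sqrt n}. \tag{6.1}$$
*Each bound holds for a single linear isometry and initial point, independent of the schedule. If $100K^2\log(m+2)\le n$, then*
$$R(n,k,m)\asymp R_H(n,k,m)\asymp\frac1N+\frac{\sqrt{\log(m+2)}}{(m+1)\sqrt n}, \tag{6.2}$$
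*and Algorithm 4.1 with $\beta=1/2$ attains this order.*

*Proof. Step 1: lower bounds.* Since $\deg P\le N$, the first bound is Lemma 2.2 with $L=N+1$. For the second, take
$$\Omega=c_2\sqrt{\frac{\log(m+2)}n},\qquad \Lambda=(m+2)^{1/4}. \tag{6.3}$$
If $c_2\le1/6$, then $e^{32V\Omega^2}\le\Lambda$ for every schedule. Since $m\le n$, a sufficiently small absolute $c_2$ also ensures $\Lambda\Omega\le c_0$. Proposition 5.2 now applies.

*Step 2: upper bound.* Use $\beta=1/2$, the weights in Lemma 3.1(i), and
$$\ell=\Big\lfloor\frac1{10K}\sqrt{\frac n{\log(m+2)}}\Big\rfloor\ge1,\qquad \mu=\min\Big\{m,\Big\lfloor\frac n{2\ell}\Big\rfloor\Big\},\qquad j=1+\lceil\log_4(m+1)\rceil.$$
Then $j\le3\log(m+2)$ and $q\le8\ell^2K^2$. Hence $2jq\le n/2$ and $\mu\ell+2jq\le n$. Since $h\ge\ell K/2$, estimate (4.6) gives
$$r(x_n)\le\frac{20D}{(\mu+1)\ell K}.$$
If $\mu<m$, then $(\mu+1)\ell>n/2$, and
$$r(x_n)\le40D/N. \tag{6.4}$$
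If $\mu=m$, then $\ell K\ge\frac1{20}\sqrt{n/\log(m+2)}$ gives
$$r(x_n)\le\frac{400D\sqrt{\log(m+2)}}{(m+1)\sqrt n}.\qquad\square$$

Because the hard instances do not depend on the schedule, (6.1) also applies to controls chosen adaptively, even with full knowledge of $T$.

**Corollary 6.2** (Anchor steps needed for acceleration). *Let $n\to\infty$, with $m=m(n)\le n$ and with $k=k(n)$ satisfying $100K^2\log(n+2)\le n$. Each of the statements $R(n,k,m)=O(1/N)$ and $R_H(n,k,m)=O(1/N)$ is equivalent to*
$$\liminf_{n\to\infty}\frac m{K\sqrt{n\log n}}>0.$$

*Proof.* By (6.2), each statement says that $(m+1)/(K\sqrt{n\log(m+2)})$ stays bounded away from zero. Both this condition and the displayed one imply $\log(m+2)\asymp\log n$ for large $n$. They are therefore equivalent. □

**Theorem 6.3** (The optimal constant). *Let $n\to\infty$, with $k=k(n)$ and $m=m(n)\le n$. If*
$$\frac m{K\sqrt{n\log n}}\longrightarrow\infty, \tag{6.5}$$
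*then $N\,R_H(n,k,m)\to2$. For fixed $k$, condition (6.5) is also necessary.*

*Proof. Step 1: sufficiency.* Put $\gamma=K\sqrt{n\log n}/m$, which tends to zero. For large $n$, use the weights in Lemma 3.1(ii) and
$$\beta=1-\gamma,\qquad \ell=\lceil n/m\rceil,\qquad j=1+\lceil\log_2n\rceil,\qquad \mu=\Big\lfloor\frac{n-2jq}\ell\Big\rfloor.$$
Here $h\le2nK/m=2\gamma\sqrt{n/\log n}$ and $q\le8h^2/\gamma$. Thus $2jq=O(\gamma n)=o(n)$. Also $0\le\mu\le m$, $\mu+1\le n$ and $4^{1-j}\le n^{-2}$. By (4.6),
$$r(x_n)\le\frac{(2+2/n)D}{(\mu+1)h}\le\frac{(2+2/n)D}{(n-2jq)(K-\gamma)}=\frac{(2+o(1))D}N.$$
The reverse inequality is in (6.1).

*Step 2: asymptotically optimal schedules have small variance.* Fix $k$ and suppose $NR_H\to2$. For each $n$, choose an admissible schedule so that $N\varepsilon_n^H\to2$. Fix $\tau\in(0,1/4)$, and suppose that $V>\tau n$ along a subsequence.

The polynomial $P_n$ is the generating function of a random variable with variance at most $n/4$ and mean
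$$N-\sum_i(1-\beta_i)\le N-V<N-\tau n.$$
This variable stochastically dominates those generated by the other $P_j$. Put $L=\lceil N-\tau n/2\rceil$. By Chebyshev's inequality, the coefficients of $P$ of degree at least $L$ have sum at most $1/(\tau^2n)$. Along the subsequence, Lemma 2.2 gives
$$\liminf N\varepsilon_n^H\ge\frac2{1-\tau/(2K)}>2,$$
a contradiction. Hence $V\le\tau n$ for large $n$.

*Step 3: necessity.* Take $\Lambda=(m+2)^{1/4}$ and $\Omega=\sqrt{\log(m+2)/(128\tau n)}$. Then $e^{32V\Omega^2}\le\Lambda$ for large $n$, and $\Lambda\Omega\to0$. Proposition 5.2 and $\varepsilon_n^H\le3/N$ give
$$m+1\gtrsim K\sqrt{n\log(m+2)/\tau}.$$
In particular, $\log(m+2)\ge\frac13\log n$ eventually. The lower limit of the ratio in (6.5) is therefore $\gtrsim\tau^{-1/2}$. Let $\tau\to0$. □

**Theorem 6.4** (The critical Picard depth). *There is an absolute constant $A'$ such that, for all $n\ge1$:*

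*(i) if $k+1\le\frac1{10}\sqrt{n/\log(n+2)}$, then $R(n,k,n)\le40/N$;*

*(ii) if $k\ge A'\sqrt{n/\log(n+2)}$, then $R_H(n,k,n)\gtrsim n^{1/4}/N$.*

*Proof.* Part (i) is (6.4), since $\mu<m$ when $m=n$.

For (ii), use (6.3) with $m=n$, and put $A'=A/c_2$. Then $k\Omega\ge A$. Take $\nu$ to be Lebesgue measure in (5.7). By (5.2), every schedule satisfies
$$r(x_n)^2\ge\frac{c_1\Omega^2}{4\Lambda^2(n+1)}\gtrsim\Omega^2n^{-3/2}.$$
Consequently $Nr(x_n)\gtrsim k\Omega\,n^{1/4}\ge n^{1/4}$. □

Since $N=n(k+1)$, the transition in Theorem 6.4 occurs at $k\asymp(N/\log N)^{1/3}$.

## 7. Infinite schedules and strong convergence

The preceding schedules depend on the final index. For an infinite schedule, let $m(n)$ be the number of anchor steps before $n$. Constants in this section may depend on the fixed parameters and on the schedule.

**Theorem 7.1.** *Fix $k\ge0$ and $a\in(1/2,1]$.*

*(i) For every $\eta\in(0,1]$, there is a schedule with $m(n)=O(n^{a-1/2}\sqrt{\log n})$ such that $\varepsilon_n=O(n^{-a})$ outside a set of indices of upper density at most $\eta$. Conversely, if $\varepsilon_n^H=O(n^{-a})$ along a subsequence, then $m(n)\ge c\,n^{a-1/2}\sqrt{\log n}$ eventually along it, for some $c>0$.*

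*(ii) There is a schedule with $m(n)=O(n^a)$ and $\varepsilon_n=O(n^{-a})$ for all $n$. No schedule has both $m(n)=o(n^a)$ and $\varepsilon_n^H=O(n^{-a})$ for all $n$.*

*If $C$ is a closed convex subset of a Hilbert space, the schedules constructed in (i) and (ii) give strong convergence to the metric projection of $u$ onto $\mathrm{Fix}(T)$.*

*Proof. Step 1: construction.* Take $\beta_i=1/2$. For each large integer $d$, set
$$\alpha_i=1/\mu\qquad(i=2^d+\ell,\ 2^d+2\ell,\ \dots,\ 2^d+\mu\ell),$$
and let all other anchor weights vanish. In case (i), choose
$$\ell=\big\lfloor\tau\sqrt{2^d/d}\big\rfloor,\qquad \mu=\lfloor\tau2^{da}/\ell\rfloor,$$
where $\tau>0$ satisfies $\tau+16K^2\tau^2\le\eta/2$. In case (ii), choose $\eta=1$, $\ell=1$ and $\mu=\lfloor2^{da}/4\rfloor$.

Put $j=1+\lceil\log_4\mu\rceil$. In both cases $\mu\ell+2jq\le\eta2^{d-1}$ for large $d$. Summing over $d$ gives the asserted upper bounds on $m(n)$.

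*Step 2: residual bounds.* The mapping $\Psi v=u/\mu+(1-1/\mu)G^\ell v$ is a $(1-1/\mu)$-contraction. On $B$ it differs from $G^\ell$ by at most $2D/\mu$. By (3.1), the points $v_l=y_{2^d+l\ell}=\Psi^lx_{2^d}$ satisfy
$$\|v_l-G^\ell v_l\|\le(1-1/\mu)^l\,h\,r(x_{2^d})+4D/\mu\qquad(0\le l\le\mu). \tag{7.1}$$
Applying (4.1) to $v_\mu$ gives
$$r(x_n)\le e^{-1}r(x_{2^d})+\frac{6D}{\mu h}\qquad\big((1+\eta/2)2^d\le n\le2^{d+1}\big).$$
Since $1/(\mu h)=O(2^{-da})$ and $2^a<e$, induction on $d$ yields $r(x_n)=O(Dn^{-a})$ at these indices. The remaining indices have upper density at most $\eta$.

In case (ii), use (4.1) with $\ell=1$, $j=2$ and $t=4q$. For $v\in B$,
$$r(v)\le r(G^tv)+2t\|v-Gv\|\le\tfrac14r(v)+(2t+1/h)\|v-Gv\|.$$
Thus $r(v)\le c_k\|v-Gv\|$, with $c_k$ depending only on $k$. By (7.1), $r(v_l)=O(D2^{-da})$ for all $0\le l\le\mu$. Every $x_n$ with $2^d<n\le2^{d+1}$ is a $G$-iterate of some $v_l$. Hence (3.1) gives the bound at every index.

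*Step 3: the converses.* In (i), estimate (6.1) gives $m(n)+1\ge c\,n^{a-1/2}\sqrt{\log(m(n)+2)}$ along the subsequence. This forces $\log(m(n)+2)\ge c'\log n$, and the claim follows.

For (ii), suppose that $\varepsilon_n^H=O(n^{-a})$ and $m(n)=o(n^a)$. Write $x_n=Q_n(T)u$ for linear $T$. Plane rotations give $|1-z||Q_n(z)|\le\varepsilon_n^H$ for $|z|=1$. Evaluating
$$Q_{n+1}(z)=z^k(1-\beta_n+\beta_nz)\big(\alpha_n+(1-\alpha_n)Q_n(z)\big)$$
at $z=\mathrm i$ shows that
$$\alpha_n\le\sqrt2\,|Q_{n+1}(\mathrm i)|+|Q_n(\mathrm i)|=O(n^{-a}).$$
Dyadic summation now gives $\sum_{i<n}\alpha_i=o(\log n)$. Choose $i_0$ such that $\alpha_i\le1/2$ for $i\ge i_0$. Then
$$w:=\prod_{i_0\le i<n}(1-\alpha_i)=n^{-o(1)}.$$

The coefficients of $Q_n$ dominate those of $wQ_{i_0}\prod_{i_0\le i<n}z^k(1-\beta_i+\beta_iz)$. The latter is $w$ times the generating function of a distribution with variance $O(n)$. By Chebyshev's inequality, some $O(\sqrt n)$ coefficients of $Q_n$ have sum at least $w/2$. The sum of the squared coefficients is therefore at least $n^{-1/2-o(1)}$. By Parseval's identity, the same sum is at most
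$$\frac1{2\pi}\int_{-\pi}^{\pi}\min\Big\{1,\frac{(\varepsilon_n^H)^2}{|1-e^{\mathrm i\theta}|^2}\Big\}d\theta\lesssim\varepsilon_n^H=O(n^{-a}).$$
This contradicts $a>1/2$.

*Step 4: strong convergence.* Both constructed schedules have $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$. For fixed $t$,
$$\|x_{n+t}-G^tx_n\|\le2D\sum_{i=n}^{n+t-1}\alpha_i\longrightarrow0.$$
For any $\ell$, estimate (4.1) with $j=1$ and $t=2q$ gives $r(G^tx_n)\le4D/h$. Letting first $n$ and then $\ell$ tend to infinity proves $r(x_n)\to0$.

We finish with the standard argument used in [13]. Let $p^*$ be the projection of $u$ onto $\mathrm{Fix}(T)$. By demiclosedness, all weak cluster points of $(x_n)$ are fixed points. Since $y_n-x_n\to0$, the numbers $\delta_n=2\langle u-p^*,y_n-p^*\rangle$ satisfy $\limsup_n\delta_n\le0$. Moreover,
$$\|x_{n+1}-p^*\|^2\le\|y_n-p^*\|^2\le(1-\alpha_n)\|x_n-p^*\|^2+\alpha_n\delta_n.$$
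A nonnegative sequence obeying this recursion tends to zero when $\sum_n\alpha_n=\infty$ and $\limsup_n\delta_n\le0$ [15]. Thus $x_n\to p^*$. □

## 8. An illustrative example

**Example 8.1** (Switching off the anchor). Let $k\ge2$, $\beta_i=1/2$ and $\alpha_i=1/(i+1)$. Put $\vartheta=\pi/(k+1/2)$. Let $T$ be the plane rotation through $2\vartheta$, and let $\|u\|=1$. Then $G=(\cos\vartheta)I$ and $x_n=\frac1n\sum_{l=1}^n(\cos\vartheta)^l\,u$. Consequently,
$$\lim_{n\to\infty}Nr(x_n)=2K\cos\vartheta\cot(\vartheta/2).$$
This limit is asymptotic to $4k^2/\pi$ as $k\to\infty$, and is about $139$ for $k=10$.

Now keep the same weights, but set them to zero after index $n-2jq$, where $\ell=1$ and $j=1+\lceil\log_2n\rceil$. Only the last $O(k^2\log n)$ iterations change. For every nonexpansive mapping with a fixed point in a Hilbert space, (4.6) gives
$$\limsup_{n\to\infty}Nr(x_n)\le\frac{2(k+1)}{k+1/2}\,D.$$
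For $k=10$ this is less than $2.1D$. The short anchor-free phase removes the quadratic loss in the depth.

## 9. Comparison and concluding remarks

### 9.1. Comparison with earlier work

For $k=0$, the endpoints $m=0$ and $m=n$ of (6.2) recover the known KM and Halpern orders. Rates of order $1/n$ for depth zero, with anchoring at every iteration, were proved by Cheval et al. [5]. Bravo et al. [4] optimize Halpern's weights without restricting their number. Yoon and Grimmer [17] construct exactly optimal Hilbert-space methods, including methods that return to the initial point only periodically. Those methods use correction terms from earlier evaluations and are not of the form (1.1).

For an averaged mapping $G$, Baillon et al. [2] proved that
$$\lim_t\|G^{t+1}x-G^tx\|=\ell^{-1}\lim_t\|G^{t+\ell}x-G^tx\|.$$
Theorem 4.2 is a quantitative counterpart of this identity that also allows Picard stages. The idea of bounding distances between KM iterates by backward random walks comes from [1, 6]. Here a second absorbing barrier, placed at the period, produces the factor $1/h$ and the exponentially small error.

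The factor $\sqrt{\log m}$ has an analogue in approximation by finite Gaussian mixtures with a common variance, for which Ma et al. [10] proved matching bounds using trigonometric moment matrices. Lemma 5.1 concerns Bernoulli sums with unequal variances and does not use their results.

### 9.2. Discussion

The lower bounds concern a fixed anchor and controls in $[0,1]$. They do not cover restarts that move the anchor, or extrapolation. Above the critical depth, Theorem 6.4 proves a polynomial loss but does not determine the exact order. The necessity of (6.5) is proved only for fixed depth, and the constants in (6.2) have not been optimized.

### 9.3. Conclusion

At fixed depth, an accelerated final iterate needs order $\sqrt{N\log N}$ anchor steps, whereas acceleration at every iterate is impossible with $o(N)$ of them. The Picard stage can be as deep as a small multiple of $(N/\log N)^{1/3}$ without affecting the order of the residual per evaluation, and this order of depth is optimal.
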